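# Local Enlarged Inclusion in Subdifferentials of Convex Functions

Claude

*Autonomous unpublished manuscript*

*Abstract.* We ask which locally Lipschitz functions $f$ on $\mathbb R^n$ have, near a given point, their Clarke subdifferential included in the $\gamma$-enlargement of the subdifferential of some convex function. When $n=2$ and $f$ is approximate convex at the point, we compute the infimum of the admissible $\gamma$ by means of arcs of finite turn. This infimum may be positive, but it does not decrease when differences of convex functions are allowed in place of convex ones. When $n\ge 3$ and $f$ is approximate convex on an open set, the two infima agree outside countably many Lipschitz surfaces of dimension $n-2$, and that dimension is sharp.

## 1 Introduction

Rockafellar's integration theorem [14] has a stable form, due to Thibault and Zagrodny [16]. If $f$ and $g$ are proper and lower semicontinuous on an open convex subset $X$ of a Banach space, if $g$ is convex, and if

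$$\partial f(x)\subset\partial g(x)+\gamma\mathbb B\quad\text{for all }x\in X,\tag{1.1}$$

then $f-g$ is $\gamma$-Lipschitz on the common effective domain. Ngai, Luc and Théra [10] showed that $g$ may be merely approximate convex. A function $f$ has this property at $a$ when, for each $\rho>0$,

$$f(\lambda x+(1-\lambda)y)\le\lambda f(x)+(1-\lambda)f(y)+\rho\lambda(1-\lambda)\|x-y\|\tag{1.2}$$

for all $\lambda\in[0,1]$ and all $x,y$ in some ball around $a$. Thibault and Zagrodny [17] then placed both results in the class of subdifferentially and directionally stable functions. Further classes of functions determined by their subdifferentials appear in [9, 18].

Here we turn the problem around: $f$ is given, and a convex $g$ is sought. In particular, does an approximate convex function satisfy (1.1) locally, with $g$ convex and $\gamma$ arbitrarily small? If so, the extension in [10] would reduce to the convex case. The convex approximations built in [10, Theorem 3.4] do not settle this, because they depend on a base point.

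On the real line the answer is positive. Páles [11] proved that a function satisfying (1.2) on an interval is the sum of a convex function and a function with Lipschitz constant of order $\rho$, although an exact splitting into a convex and a $C^1$ function may fail [3, Section 2.1]. In the plane, Zajíček's description [19] of the singular sets of convex functions readily gives a negative answer. (A similar break between one and two variables occurs in martingale transport [2].) We know of no earlier work that identifies the obstruction in several variables, and that is our aim for locally Lipschitz functions on $\mathbb R^n$.

Let $\gamma_f(a)$ be the infimum of the $\gamma$ for which (1.1) holds near $a$ with some convex $g$. Define $\delta_f(a)$ in the same way with $g$ a difference of convex functions (DC for short). Let $\rho_f(a)$ be the infimum of the $\rho>0$ for which (1.2) holds near $a$. In section 3 we show that $\gamma_f(a)=0$ exactly when $f$ is, near $a$, the sum of a convex function and a function strictly differentiable at $a$. In section 4 we prove that, for $f$ approximate convex at $a\in\mathbb R^2$,

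$$\gamma_f(a)=\delta_f(a)=\sup_{p,\theta}\ \inf_{\xi}\ \limsup_{s\downarrow0}d\big(p,\partial f(\xi(s))\big).\tag{1.3}$$

Here $p$ is a boundary point of $\partial f(a)$, $\theta$ is an outer unit normal at $p$, and $\xi$ is an arc of finite turn leaving $a$ in the direction $\theta$. The same number is the local Lipschitz distance from $f$ to the functions of finite curvature. For an arbitrary locally Lipschitz function of two variables, we show that $\gamma_f$ is comparable to $\rho_f+\delta_f$ with absolute constants, which is a local planar form of the theorem of Páles. In section 5 we treat $n\ge3$. There the comparison holds outside a set of codimension two, as does the equality $\gamma_f=\delta_f$ for functions approximate convex on an open set. Both can fail on a set of positive $(n-2)$-dimensional measure.

Several ideas are borrowed. Zajíček [20], refining [1], showed that singularities of convex functions of two variables propagate along arcs of finite turn, and we use his way of obtaining DC surfaces from two slopes. Our curvature condition is a variant of one of Fu [7], whose validity for DC functions is due to Pokorný and Rataj [13]. The last example exploits a phenomenon found by Kopecká and Malý [8] and Pavlica [12]: a smooth DC function of two variables need not have differentiable convex components.

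## 2 Preliminaries

The space $\mathbb R^n$ is Euclidean, $\mathbb B$ is its closed unit ball, and $d(p,S)$ is the distance from $p$ to $S$. From now on $f$, $g$, $h$ denote real-valued locally Lipschitz functions on open sets. We use the Clarke subdifferential [4], so $\partial f(x)$ is the convex hull of the limits of gradients at points tending to $x$. It is upper semicontinuous with compact values. We put

$$\operatorname{lip}h(a)=\limsup_{x,y\to a,\ x\ne y}\frac{|h(x)-h(y)|}{\|x-y\|}=\limsup_{x\to a,\ x\notin N}\|\nabla h(x)\|,\tag{2.1}$$

where $N$ is any null set outside which $h$ is differentiable. Strict differentiability of $h$ at $a$ means that $\operatorname{lip}(h-L)(a)=0$ for some linear $L$. We need the following case of [17, Theorem 4.1].

***Theorem 2.1*** *If $X$ is open and convex and $g$ is convex on $X$, then (1.1) holds if and only if $f-g$ is $\gamma$-Lipschitz on $X$.*

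The same equivalence holds for DC functions $g$, since $\partial g$ is then a singleton almost everywhere.

We next recall some standard consequences of (1.2); see [5, 10, 15]. If (1.2) holds on an open ball, then for $x,y$ in that ball, $x^\star\in\partial f(x)$ and $y^\star\in\partial f(y)$,

$$f(y)\ge f(x)+\langle x^\star,y-x\rangle-\rho\|y-x\|,\tag{2.2}$$

$$\langle y^\star-x^\star,y-x\rangle\ge-2\rho\|y-x\|.\tag{2.3}$$

Indeed, (2.2) follows from (1.2) when $x^\star=\nabla f(x)$, and it passes to limits and convex combinations. Adding two such inequalities gives (2.3).

For a nonempty compact convex set $Q$, let $\sigma_Q$ be its support function. For a unit vector $\theta$, let $Q_\theta=\partial\sigma_Q(\theta)$ be the face on which $\langle\cdot,\theta\rangle$ is maximal. We write $x_k\to_\theta0$ when $x_k\to0$ and $x_k/\|x_k\|\to\theta$.

***Lemma 2.1*** *Let $f$ be approximate convex at $0$ and let $Q=\partial f(0)$. Then $f'(0;\cdot)=\sigma_Q$. If $x_k\to_\theta0$ and $x_k^\star\in\partial f(x_k)$, then $d(x_k^\star,Q_\theta)\to0$.*

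**Proof** The lower directional derivative is at least $\sigma_Q$ by (2.2). The upper one is at most the Clarke derivative, which is $\sigma_Q$. A cluster point $x^\star$ of $(x_k^\star)$ lies in $Q$, and (2.3) gives $\langle x^\star-p,\theta\rangle\ge0$ for all $p\in Q$. ∎

The next theorem is due to Zajíček [19] for convex functions and to Duda and Zajíček [6] for functions semiconvex with a general modulus. By compactness, an approximate convex function is of the latter kind on every closed ball in its domain.

***Theorem 2.2*** *Let $f$ be approximate convex at every point of an open subset of $\mathbb R^n$, $n\ge3$. Then $\{x:\dim\partial f(x)\ge2\}$ is covered by countably many Lipschitz surfaces of dimension $n-2$.*

## 3 The Enlargement Modulus

By Theorem 2.1 and the comment after it, the following definition agrees with the one in the introduction.

***Definition 3.1*** The *enlargement modulus* of $f$ at $a$ is

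$$\gamma_f(a)=\inf\{\operatorname{lip}(f-g)(a):g\text{ convex near }a\}.$$

The same infimum over the functions $g$ that are DC near $a$ is denoted by $\delta_f(a)$.

A $\gamma$-Lipschitz function satisfies (1.2) with $\rho=2\gamma$. Hence

$$|\rho_f(a)-\rho_h(a)|\le2\operatorname{lip}(f-h)(a),\qquad\max\{\tfrac12\rho_f(a),\delta_f(a)\}\le\gamma_f(a).\tag{3.1}$$

***Remark 3.1*** On the line one has $\gamma_f\le\rho_f$, a local form of the result of [11]. Indeed, if (2.3) holds on an interval, the nondecreasing function $y\mapsto\sup_{x\le y}f'(x)-\rho$ stays within $\rho$ of $f'$ there.

We first describe the pointwise and the global meaning of the modulus.

***Proposition 3.1*** *One has $\gamma_f(a)=0$ if and only if $f$ is, near $a$, the sum of a convex function and a function strictly differentiable at $a$.*

**Proof** Sufficiency is clear. For necessity let $a=0$ and $f(0)=0$. Choose radii $r_j$ decreasing strictly to $0$ and functions $g_j$, convex near $r_j\mathbb B$, such that $g_j(0)=0$ and $f-g_j$ is $4^{-j}$-Lipschitz on $r_j\mathbb B$. Put

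$$G_j=g_j+2\cdot4^{-j}\|\cdot\|-4^{-j-2}r_{j+1},\qquad g(x)=\sup\{G_j(x):\|x\|<r_j\}.$$

On the sphere of radius $r_{j+1}$ we have $G_j-G_{j+1}\ge(4^{-j-1}-4^{-j-2})r_{j+1}>0$. So the supremum restricted to $j\le m$ is locally convex, hence convex, on the open ball of radius $r_1$. Therefore $g$ is convex. It is finite because $g\le f+\|\cdot\|$, and so it is continuous.

Since $g(0)=0>G_j(0)$, each fixed index is inactive near $0$. Given $m$, at almost every $x$ near $0$ we thus have $\nabla g(x)=\nabla G_j(x)$ for some $j\ge m$ with $\|x\|<r_j$. By (2.1), $\operatorname{lip}(f-g)(0)\le3\cdot4^{-m}$ for every $m$. ∎

Recall that $g$ is *lower-$C^2$* if near each point it becomes convex after a multiple of $\|\cdot\|^2$ is added.

***Proposition 3.2*** *Let $X\subset\mathbb R^n$ be open, and let $\Gamma$ be the infimum of the $\gamma$ for which (1.1) holds with some lower-$C^2$ function $g$ on $X$. Then $\sup_X\gamma_f\le\Gamma\le2\sup_X\gamma_f$.*

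**Proof** For the first inequality, add a multiple of $\|\cdot-a\|^2$ to $g$ and shrink the neighborhood of $a$.

Now let $\gamma>\sup_X\gamma_f$ and $\varepsilon>0$. Take a smooth locally finite partition of unity $(\chi_i)_{i\ge1}$ with compact supports, and $\gamma$-Lipschitz functions $h_i$ on $\mathbb R^n$, such that $f-h_i$ is convex on a ball containing $\operatorname{supp}\chi_i$. Subtracting a mollification from $h_i$, we get a $2\gamma$-Lipschitz function $\tilde h_i$ with $|\tilde h_i|\,\|\nabla\chi_i\|\le2^{-i}\varepsilon$. Each $\chi_i(f-\tilde h_i)$ is locally a supremum of functions with uniformly bounded Hessians, so $g=\sum\chi_i(f-\tilde h_i)$ is lower-$C^2$. The gradient of $f-g=\sum\chi_i\tilde h_i$ has norm at most $2\gamma+\varepsilon$ almost everywhere. The sum rule gives $\partial f\subset\partial g+(2\gamma+\varepsilon)\mathbb B$. ∎

Our convex functions will be assembled from surfaces across which one partial derivative of $f$ passes a prescribed level. Write $x=(s,t)\in\mathbb R^{n-1}\times\mathbb R$, and let $I_f(s,t)$ be the set of last coordinates of the elements of $\partial f(s,t)$. This is a compact interval, upper semicontinuous in $(s,t)$, and it contains the partial derivative $f_t(s,t)$ whenever the latter exists.

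***Definition 3.2*** Fix $s$ and $J=[-r,r]$. A point $\varphi\in J$ is a *$(q,\eta)$-cut* of $f$ over $s$ if, for $t\in J$ and $w\in I_f(s,t)$,

$$t>\varphi\ \Rightarrow\ w\ge q-\eta,\qquad t<\varphi\ \Rightarrow\ w\le q+\eta.$$

***Lemma 3.1*** *Assume that $w'\ge w-\varepsilon$ whenever $t<t'$ in $J$, $w\in I_f(s,t)$ and $w'\in I_f(s,t')$.*

(a) *If $\varphi\in J$ and $d(q,I_f(s,\varphi))\le\eta$, then $\varphi$ is a $(q,\eta+\varepsilon)$-cut. If $\varphi\in\operatorname{int}J$ is a $(q,\eta)$-cut, then $d(q,I_f(s,\varphi))\le\eta$.*

(b) *Let $\chi\colon J\to[0,1]$ be measurable, equal to $1$ almost everywhere on $\{f_t(s,\cdot)<q-\eta\}$ and to $0$ almost everywhere on $\{f_t(s,\cdot)>q+\eta\}$. Then $\varphi=-r+\int_J\chi$ is a $(q,\eta+\varepsilon)$-cut.*

(c) *Let $q_j=b+j\ell$, $0\le j\le m$, subdivide $[b,c]$, and let $\varphi_j$ be a $(q_j,\eta)$-cut for $1\le j\le m$. If $t\in J\setminus\{\varphi_1,\dots,\varphi_m\}$ and $w\in I_f(s,t)\cap[b-\eta,c+\eta]$, then*

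$$\big|\,b+\ell\,\#\{j:\varphi_j<t\}-w\,\big|\le\eta+\ell.$$

**Proof** (a) The first claim is immediate. For the second, let $t\to\varphi$ from both sides. The interval $I_f(s,\varphi)$ then contains a number $\ge q-\eta$ and a number $\le q+\eta$.

(b) If $I_f(s,t)$ contains some $w<q-\eta-\varepsilon$, then $\chi=1$ almost everywhere on $[-r,t]$, so $\varphi\ge t$. The other implication is symmetric.

(c) Let $i=\#\{j:\varphi_j<t\}$. If $i\ge1$, some $j\ge i$ has $\varphi_j<t$, so $w\ge q_i-\eta$. If $i<m$, some $j\le i+1$ has $\varphi_j>t$, so $w\le q_i+\ell+\eta$. For $i=0$ or $i=m$, the missing bound is part of the hypothesis. ∎

## 4 Arcs of Finite Turn and the Planar Case

In this section $n=2$, and $\theta^\perp$ is the rotation of $\theta$ by $\pi/2$.

***Definition 4.1*** An *arc of finite turn* leaving $a$ in the direction $\theta$ is a map $\xi(s)=a+s\theta+\varphi(s)\theta^\perp$, $0\le s\le r$, where $r>0$, $\varphi(0)=0$, and $\varphi$ is a primitive of a function of bounded variation that tends to $0$ at $0$. For a nonempty compact convex set $Q$ we put

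$$\tau_f(a,Q)=\sup_{\|\theta\|=1}\ \sup_{p\in Q_\theta}\ \inf_\xi\ \limsup_{s\downarrow0}d\big(p,\partial f(\xi(s))\big),$$

the infimum being over all such arcs with direction $\theta$.

By the Jordan decomposition, $\varphi=\beta-\alpha$ for small $s\ge0$, where $\alpha$ and $\beta$ are convex on $\mathbb R$ and vanish at $0$ together with their derivatives.

Fix a smooth compactly supported probability density $\zeta$, and write $h^k=h*k^2\zeta(k\,\cdot)$.

***Definition 4.2*** A function $h$ has *finite curvature* at $a$ if there are a neighborhood $U$ of $a$ and a number $M$ such that

$$\liminf_{k\to\infty}\int_K|\det\nabla^2h^k|\le M\quad\text{for every compact }K\subset U\setminus\{a\}.$$

We denote by $\kappa_f(a)$ the infimum of $\operatorname{lip}(f-h)(a)$ over all such $h$.

A Lipschitz function that is $C^2$ off $a$, with integrable Hessian determinant, has finite curvature. So does a DC function. Indeed, $|\det(A-B)|\le\det(A+B)$ for positive semidefinite $2\times2$ matrices, and the Hessian determinant of a smooth $L$-Lipschitz convex function has integral at most $\pi L^2$ by the area formula. Thus

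$$\kappa_f(a)\le\delta_f(a)\le\gamma_f(a).\tag{4.1}$$

The next notion lets us treat approximate convex and general functions together.

***Definition 4.3*** Let $\varepsilon>0$. We say that $f$ is *$\varepsilon$-adapted* to $Q$ at $0$ if

(i) $\langle y^\star-x^\star,y-x\rangle\ge-\varepsilon\|y-x\|$ for $x,y$ near $0$, $x^\star\in\partial f(x)$ and $y^\star\in\partial f(y)$;

(ii) $\limsup d(x_k^\star,Q_\theta)\le\varepsilon$ whenever $x_k\to_\theta0$ and $x_k^\star\in\partial f(x_k)$.

Once $\theta$ is fixed, we use coordinates $(s,t)$ in the basis $(\theta,\theta^\perp)$ and write $Q_\theta=\{p_0\}\times[b,c]$. All points of $Q$ have first coordinate at most $p_0$. Comparison with $(p_0,c)$ and $(p_0,b)$ therefore shows that, for a unit vector $\theta'=(s,t)$ with $s>0$,

$$Q_{\theta'}\subset\mathbb R\times[c,+\infty[\ \text{ if }t>0,\qquad Q_{\theta'}\subset\mathbb R\times\,]-\infty,b]\ \text{ if }t<0.\tag{4.2}$$

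We begin by producing arcs from a curvature bound.

***Proposition 4.1*** *If $f$ is $\varepsilon$-adapted to $Q$ at $0$, then $\tau_f(0,Q)\le\kappa_f(0)+7\varepsilon$.*

**Proof** Let $h$ have finite curvature at $0$ and put $\gamma=\operatorname{lip}(f-h)(0)$. Fix $\theta$ and $p=(p_0,q)\in Q_\theta$. Along any arc with direction $\theta$, condition (ii) keeps the first coordinates of the subgradients asymptotically within $\varepsilon$ of $p_0$. So it is enough to find an arc of finite turn $t=\varphi(s)$ such that

$$d\big(q,I_f(s,\varphi(s))\big)\le\gamma+6\varepsilon\quad\text{for small }s>0.\tag{4.3}$$

By (ii) and (4.2), for each $\lambda\in\,]0,1[$ and all small $s>0$,

$$\min I_f(s,t)>c-2\varepsilon\quad\text{and}\quad\max I_f(s,-t)<b+2\varepsilon\qquad\text{for }\lambda s\le t\le s.\tag{4.4}$$

Hence there are $r>0$ and a nondecreasing function $\omega\colon\,]0,r]\to\,]0,1[$, tending to $0$ at $0$, such that (4.4) holds with $\lambda=\omega(s)$ for $0<s\le r$.

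Suppose first that $q\ge c-\gamma-4\varepsilon$. The convex function $\varphi(s)=2\int_0^s\omega(2u)\,du$ defines an arc of finite turn, and $\varphi(s)\ge s\omega(s)$. By (4.4) and (ii), $I_f(s,\varphi(s))$ lies within $2\varepsilon$ of $c$ for small $s$, which gives (4.3). If $q\le b+\gamma+4\varepsilon$, use $-\varphi$ instead.

It remains to treat $b+\gamma+4\varepsilon<q<c-\gamma-4\varepsilon$. Reduce $r$ so that the triangle $\{|t|\le s\le r\}$ lies in an open ball on which (i) holds, $f-h$ is $(\gamma+\varepsilon)$-Lipschitz, and Definition 4.2 applies. Take a smooth $\chi\colon\mathbb R\to[0,1]$ equal to $1$ on $]-\infty,q-\varepsilon]$ and to $0$ on $[q+\varepsilon,+\infty[$. For $0<s\le r$ put

$$\psi(s)=-s+\int_{-s}^s\chi(h_t(s,t))\,dt.$$

By (4.4), the integrand is almost everywhere $0$ for $t\ge s\omega(s)$ and $1$ for $t\le-s\omega(s)$. Hence $|\psi(s)|\le s\omega(s)$. By Lemma 3.1(b), $\psi(s)$ is a $(q,\gamma+3\varepsilon)$-cut in $[-s,s]$, and Lemma 3.1(a) yields

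$$d\big(q,I_f(s,\psi(s))\big)\le\gamma+3\varepsilon.\tag{4.5}$$

Define $\psi_k$ in the same way from $h^k$, and fix $r'\in\,]0,r[$. Then $\psi_k\to\psi$ in $L^1(r',r)$. By (4.4) and upper semicontinuity, $h_t>q+\varepsilon$ almost everywhere near the side $\{t=s,\ r'\le s\le r\}$, and $h_t<q-\varepsilon$ almost everywhere near the opposite side. The same holds for $h^k_t$ when $k$ is large. Therefore $\psi_k'=\int_{-s}^s\chi'(h_t^k)h^k_{st}\,dt$ on $[r',r]$. Differentiating again and integrating by parts in $t$, with no boundary terms, we get

$$\psi_k''=\int_{-s}^s\big[\chi''(h_t^k)(h_{st}^k)^2+\chi'(h_t^k)h^k_{sst}\big]\,dt=-\int_{-s}^s\chi''(h_t^k)\det\nabla^2h^k\,dt.$$

Thus $\liminf_k\int_{r'}^r|\psi_k''|\le M\|\chi''\|_\infty$ for every $r'$, and the distribution $\psi''$ is a finite measure on $]0,r[$. So $\psi$ agrees almost everywhere with a primitive $\varphi$ of a function of bounded variation. From $|\varphi(s)|\le s\omega(s)$ almost everywhere we get $\varphi(0)=\varphi'(0+)=0$. Since $I_f$ has closed graph, (4.5) holds for $\varphi$ at every $s\in\,]0,r[$. This proves (4.3). ∎

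Conversely, arcs produce a convex function.

***Proposition 4.2*** *If $f$ is $\varepsilon$-adapted to $Q$ at $0$, then $\gamma_f(0)\le\tau_f(0,Q)+5\varepsilon$.*

**Proof** Put $\tau=\tau_f(0,Q)$. As $Q$ has finite perimeter, only finitely many directions $\theta_1,\dots,\theta_N$ have a face longer than $\varepsilon$.

Fix $i$ and use the coordinates attached to $\theta_i$. Subdivide $[b,c]$ by points $q_j=b+j\ell$, $0\le j\le m$, with $\ell\le\varepsilon$. For $1\le j\le m$ choose an arc of finite turn $\varphi_j=\beta_j-\alpha_j$ with $d(q_j,I_f(s,\varphi_j(s)))\le\tau+\varepsilon$ for small $s>0$. By Lemma 3.1(a), $\varphi_j(s)$ is then a $(q_j,\tau+2\varepsilon)$-cut in $[-s,s]$. The function

$$g_i(s,t)=p_0s+bt+\ell\sum_{j=1}^m\max\{t+\alpha_j(s),\beta_j(s)\}\tag{4.6}$$

is convex. Its $s$-derivative tends to $p_0$ at the origin. For small $s>0$ and off the arcs, its $t$-derivative is $b+\ell\,\#\{j:\varphi_j(s)<t\}$. Moreover $g_i(x)=\sigma_i(x)+o(\|x\|)$, where $\sigma_i$ is the support function of $Q_{\theta_i}$. Note that $\sigma_i\le\sigma_Q$, with equality at $\theta_i$.

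By (4.2) and upper semicontinuity, $Q_\theta$ shrinks to an endpoint of $Q_{\theta_i}$ as $\theta\to\theta_i$ from one side. So we can fix $\lambda\in\,]0,1[$ such that, for all $i$,

$$Q_\theta\subset\nabla\sigma_i(\theta)+\varepsilon\mathbb B\quad\text{whenever }\theta\ne\theta_i\text{ and }\langle\theta,\theta_i\rangle\ge\lambda.\tag{4.7}$$

Define the convex function $g=\max\{G_0,\dots,G_N\}$, where

$$G_0=\sigma_Q+\lambda\varepsilon\|\cdot\|,\qquad G_i=g_i+\varepsilon\langle\theta_i,\cdot\rangle\quad(1\le i\le N).$$

Take nonzero points $x_k\to0$, off the arcs, at which $f$, $g$ and all the $G_i$ are differentiable. By (2.1), it suffices to bound $D=\limsup\|\nabla f(x_k)-\nabla g(x_k)\|$. Passing to a subsequence, we may suppose that $x_k\to_\theta0$ and that one index $i$ is active at every $x_k$, so that $\nabla g(x_k)=\nabla G_i(x_k)$.

Suppose $i=0$. Then $\theta$ is none of the $\theta_j$, since for $\theta=\theta_j$ the quotient $(G_j-G_0)(x_k)/\|x_k\|$ would tend to $(1-\lambda)\varepsilon>0$. So $Q_\theta$ has length at most $\varepsilon$. The cluster points of $\nabla\sigma_Q(x_k)$ lie in $Q_\theta$, and (ii) gives $D\le3\varepsilon$.

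Suppose $i\ge1$. Dividing $G_i(x_k)\ge G_0(x_k)$ by $\|x_k\|$ and passing to the limit, we get $\langle\theta,\theta_i\rangle\ge\lambda$. If $\theta\ne\theta_i$, then $\nabla g_i(x_k)\to\nabla\sigma_i(\theta)$, so $D\le3\varepsilon$ by (4.7) and (ii). If $\theta=\theta_i$, then by (ii) the $s$-derivatives of $f$ and $g_i$ differ asymptotically by at most $\varepsilon$, and $f_t(x_k)\in[b-2\varepsilon,c+2\varepsilon]$ for large $k$. By Lemma 3.1(c), the $t$-derivatives differ by at most $\tau+3\varepsilon$. Counting also the term $\varepsilon\theta_i$, we get $D\le\tau+5\varepsilon$. ∎

When $f$ is not approximate convex, a suitable set $Q$ has to be constructed.

***Proposition 4.3*** *Let $h$ be DC near $0\in\mathbb R^2$ and let $\rho>\rho_h(0)$. Then $h$ is $42\rho$-adapted at $0$ to some compact convex set $Q$.*

**Proof** The function $\sigma=h'(0;\cdot)$ is Lipschitz, positively homogeneous, and satisfies (1.2) on $\mathbb R^2$. Put $e(u)=(\cos u,\sin u)$ and $v(u)=\sigma(e(u))$. At the points where $v'$ exists, put

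$$w(u)=v'(u)+\int_0^u(v+\rho).$$

Let $u_1$ and $u_2=u_1+2d$ be two such points, with $0<d<\pi$. Since $\nabla\sigma(e)=ve+v'e^\perp$, inequality (2.2) gives

$$v(u)\ge v(u_i)\cos(u-u_i)+v'(u_i)\sin(u-u_i)-\rho|u-u_i|.$$

Integrate this over the half of $[u_1,u_2]$ adjacent to $u_i$, for $i=1,2$. We obtain

$$w(u_2)-w(u_1)\ge\big[(v(u_1)+v(u_2))\sin d+(v'(u_2)-v'(u_1))\cos d\big]-\rho d^2.$$

The bracket is the component of $\nabla\sigma(e(u_2))-\nabla\sigma(e(u_1))$ in the direction of $e(u_2)-e(u_1)$. By (2.3) it is at least $-2\rho$, so $w(u_2)\ge w(u_1)-12\rho$. Next, (1.2) gives $v(u)+v(u+\pi)\ge-\rho$, so $w(u+2\pi)-w(u)$ is a nonnegative constant. Consequently $w(u_2)\ge w(u_1)-12\rho$ for all $u_1\le u_2$.

The function $W(u)=\sup_{u'\le u}w(u')$ is nondecreasing, and $z=W-w$ is periodic with $0\le z\le12\rho$. Let $\bar z$ be the mean of $z$, and let $\psi$ be the periodic primitive of $z-\bar z$ with minimum $\rho$. Then $|\psi'|\le12\rho$ and $\rho\le\psi\le39\rho$. In the sense of distributions,

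$$(v+\psi)''+(v+\psi)\ge w'+z'=W'\ge0.$$

Hence $v+\psi=\sigma_Q\circ e$ for some compact convex set $Q$, and $\sigma_Q-\sigma$ is $41\rho$-Lipschitz.

Condition (i) follows from (2.3). For (ii), let $x_k\to_\theta0$ and let $x^\star$ be a cluster point of $x_k^\star\in\partial h(x_k)$. Apply (2.2) at the points $x_k$ and $\|x_k\|y$, divide by $\|x_k\|$, and pass to the limit:

$$\sigma(y)\ge\sigma(\theta)+\langle x^\star,y-\theta\rangle-\rho\|y-\theta\|\quad\text{for all }y.$$

The same inequality holds for $\sigma_Q$ with $42\rho$ in place of $\rho$. The convex sum rule gives $x^\star\in Q_\theta+42\rho\mathbb B$. ∎

We can now state the main result.

***Theorem 4.1*** *Let $f$ be Lipschitz near $a\in\mathbb R^2$.*

(a) *If $f$ is approximate convex at $a$, then*

$$\gamma_f(a)=\delta_f(a)=\kappa_f(a)=\tau_f(a,\partial f(a)).$$

(b) *In general, with an absolute constant $C$,*

$$\max\{\tfrac12\rho_f(a),\delta_f(a)\}\le\gamma_f(a)\le C\big(\rho_f(a)+\delta_f(a)\big).$$

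**Proof** Let $a=0$.

(a) By (2.3) and Lemma 2.1, $f$ is $\varepsilon$-adapted to $\partial f(0)$ for every $\varepsilon>0$. Propositions 4.1 and 4.2 give $\gamma_f(0)\le\tau_f(0,\partial f(0))\le\kappa_f(0)$, and (4.1) gives the reverse inequalities.

(b) The lower bound is in (3.1). Let $h$ be DC near $0$ and put $\gamma=\operatorname{lip}(f-h)(0)$. Since $\kappa_h(0)=0$, Propositions 4.1, 4.2 and 4.3 yield $\gamma_h(0)\le12\cdot42\,\rho_h(0)$. By (3.1),

$$\gamma_f(0)\le\gamma+504\big(\rho_f(0)+2\gamma\big).$$

It remains to take the infimum over $h$. ∎

Together with Propositions 3.1 and 3.2, the theorem gives the following.

***Corollary 4.1*** *Let $f$ be locally Lipschitz on an open set $X\subset\mathbb R^2$.*

(a) *Near $a\in X$, the function $f$ is the sum of a convex function and a function strictly differentiable at $a$ if and only if $f$ is approximate convex at $a$ and $\kappa_f(a)=0$. The last condition holds whenever $f$ is DC near $a$ or has finite curvature at $a$.*

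(b) *For every $\gamma>0$ there is a lower-$C^2$ function $g$ satisfying (1.1) if and only if $f$ is approximate convex on $X$ and $\delta_f=0$ on $X$.*

***Remark 4.1*** Let $f$ be approximate convex at $a$ with $\kappa_f(a)=0$. Suppose that a boundary point $p$ of $\partial f(a)$ is not a limit of gradients at points tending to $a$. Then $\|\nabla f-p\|\ge\eta$ near $a$ for some $\eta>0$. Theorem 4.1(a) provides an arc of finite turn along which $d(p,\partial f)<\eta$, so $\partial f$ is not a singleton there. This extends the propagation theorem of [20] from lower-$C^2$ functions to the present class.

The obstruction need not be visible in the singular set, as the next example shows.

***Example 4.1*** For $\lambda>0$ let

$$f(s,t)=\sqrt{\big(t-\lambda s^3\sin(1/s)\big)^2+s^6},\qquad f(0,t)=|t|.$$

Being the norm of a $C^1$ map that vanishes only at the origin, $f$ is approximate convex everywhere and $C^1$ off the origin. We claim that

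$$\gamma_f(0)=B(\lambda),\quad\text{where }B(u)=u/\sqrt{1+u^2}.$$

Here $\partial f(0)=\{0\}\times[-1,1]$ and $f_s\to0$ at the origin. Singleton faces contribute nothing to (1.3), by Lemma 2.1, and $f$ is even in $s$. So only $\theta=(1,0)$ matters. For $s>0$ we have $f_t=B(t/s^3-\lambda\sin(1/s))$.

Along the arc $t=us^3$, the values of $f_t$ fill $[B(u-\lambda),B(u+\lambda)]$. This interval has half-length at most $B(\lambda)$, and its midpoint runs through $]-1,1[$ as $u$ runs through $\mathbb R$. Hence $\gamma_f(0)\le B(\lambda)$.

If the inequality were strict, then (1.3) with $p=0$ would give an arc of finite turn with $|\varphi(s)/s^3-\lambda\sin(1/s)|\le\mu<\lambda$ for small $s$. Put $s_k=1/(k\pi+\pi/2)$. The mean values of $\varphi'$ on the intervals $[s_{k+1},s_k]$ would alternate in sign and have modulus at least $(\lambda-\mu)s_k/\pi$. Since $\sum s_k=\infty$, this contradicts the bounded variation of $\varphi'$.

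## 5 Higher Dimensions

In $\mathbb R^{n-1}\times\mathbb R$, arcs are replaced by graphs of the following functions. Let $\mathcal D$ be the set of germs at $0\in\mathbb R^{n-1}$ of the form $\beta-\alpha$, with $\alpha,\beta$ convex and $\nabla\alpha(0)=\nabla\beta(0)=0$. It is a vector space containing the constants. It is also stable under maxima, because

$$\max\{\beta_1-\alpha_1,\beta_2-\alpha_2\}=\max\{\beta_1+\alpha_2,\beta_2+\alpha_1\}-(\alpha_1+\alpha_2).$$

***Proposition 5.1*** *Let $h=h_1-h_2$ with $h_1,h_2$ convex near $0\in\mathbb R^n$. Suppose that $\partial h_1(0)$, $\partial h_2(0)$ and $\partial f(0)$ lie in parallel lines. Then*

$$\gamma_f(0)\le\operatorname{lip}(f-h)(0)+2\rho_f(0).$$

**Proof** Take the $t$-axis parallel to these lines. Put $\gamma=\operatorname{lip}(f-h)(0)$ and fix $\varepsilon>0$. The only relation between $f$ and $h$ that we use is $|f_t-h_t|\le\gamma+\varepsilon$ near $0$. So we may subtract linear functions of $s$ and assume that the three subdifferentials lie in the $t$-axis.

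Choose $r>0$ and $J=[-r,r]$ so that, on $r\mathbb B\times J$, this relation holds, (2.3) holds for $f$ with $2\rho=2\rho_f(0)+\varepsilon$, and each of $I_f$, $I_{h_1}$, $I_{h_2}$ is contained in the $\varepsilon$-enlargement of its value at the origin.

Let $u$ be $h_1$ or $h_2$, and write $\partial u(0)=\{0\}\times[b,c]$. If $b<c$, subdivide $[b,c]$ by points $q_j=b+j\ell$ with $\ell\le\varepsilon$, and put

$$u_j(s)=\min_{t\in J}\,[u(s,t)-q_jt],\qquad\psi_j=(u_{j-1}-u_j)/\ell.$$

Each $u_j$ is convex, and $u(0)\le u_j(s)\le u(s,0)=u(0)+o(\|s\|)$. Hence $\psi_j\in\mathcal D$. If $t_j$ attains the minimum defining $u_j(s)$, testing each minimum at the other minimizer gives $t_{j-1}\le\psi_j(s)\le t_j$. By convexity, $\psi_j(s)$ is therefore a $(q_j,\varepsilon)$-cut of $u$ over $s$. Lemma 3.1(c) gives, for each $s$ near $0$ and almost every $t\in J$,

$$\big|u_t(s,t)-b-\ell\,\#\{j:\psi_j(s)<t\}\big|\le2\varepsilon.$$

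If $b=c$, this holds without the counting term.

Collect the functions obtained from $h_1$ and $h_2$ as $\psi_1,\dots,\psi_M$. We have found a function $P(s,t)$, depending only on the indicators $\mathbf 1_{\{t>\psi_j(s)\}}$, such that $|f_t-P|\le\gamma+5\varepsilon$ for each $s$ near $0$ and almost every $t\in J$. For $q\in\mathbb R$ put

$$\varphi^q(s)=-r+\int_J\mathbf 1_{\{P(s,t)<q\}}\,dt.$$

By Lemma 3.1(b), $\varphi^q(s)$ is a $(q,\eta)$-cut of $f$, where $\eta=\gamma+2\rho_f(0)+6\varepsilon$.

The integrand is a function of finitely many indicators, so it is a polynomial in them with constant coefficients. The product of the indicators with indices in a nonempty set $A$ has integral $r-\max_{j\in A}\psi_j(s)$. It follows that $\varphi^q\in\mathcal D$.

Now write $\partial f(0)=\{0\}\times[b,c]$. If $b=c$, then $\gamma_f(0)=0$. Otherwise subdivide this interval by points $q_j=b+j\ell$ with $\ell\le\varepsilon$, and write $\varphi^{q_j}=\beta_j-\alpha_j$ as in the definition of $\mathcal D$. Define a convex function $g$ by formula (4.6) with $p_0=0$. The $s$-gradients of $f$ and $g$ tend to $0$ at the origin. By Lemma 3.1(c), $|f_t-g_t|\le\eta+\varepsilon$ almost everywhere near $0$. Thus $\gamma_f(0)\le\gamma+2\rho_f(0)+7\varepsilon$, and $\varepsilon$ is arbitrary. ∎

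***Theorem 5.1*** *Let $f$ be locally Lipschitz on an open set $X\subset\mathbb R^n$, $n\ge3$. There is a set $\Sigma$, covered by countably many Lipschitz surfaces of dimension $n-2$, with the following properties.*

(a) *On $X\setminus\Sigma$ one has $\max\{\frac12\rho_f,\delta_f\}\le\gamma_f\le2\rho_f+5\delta_f$.*

(b) *If $f$ is approximate convex at every point of $X$, then $\gamma_f=\delta_f$ on $X\setminus\Sigma$.*

**Proof** Consider the pairs $(U,\gamma)$ in which $U\subset X$ is an open ball with rational center and radius, $\gamma$ is rational, and $f-h$ is $\gamma$-Lipschitz on $U$ for some $h=h_1-h_2$ with $h_1,h_2$ convex on $U$. Choose one such $h$ for each pair. Let $\Sigma$ be the union of the sets $\{\dim\partial(h_1+h_2)\ge2\}$, to which we add $\{\dim\partial f\ge2\}$ in case (b). Theorem 2.2 gives the required covering.

Let $a\in X\setminus\Sigma$ and let $\gamma>\delta_f(a)$ be rational. One of the chosen functions $h$ is defined near $a$ and satisfies $\operatorname{lip}(f-h)(a)\le\gamma$. The set $\partial h_1(a)+\partial h_2(a)$ has dimension at most one. So $\partial h_1(a)$, $\partial h_2(a)$ and $\partial h(a)\subset\partial h_1(a)-\partial h_2(a)$ lie in lines with a common direction $e$.

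(a) Proposition 5.1, applied with $h$ in place of $f$, and (3.1) give $\gamma_h(a)\le2\rho_h(a)\le2\rho_f(a)+4\gamma$. Hence $\gamma_f(a)\le2\rho_f(a)+5\gamma$, and we let $\gamma\downarrow\delta_f(a)$. The lower bound is in (3.1).

(b) It suffices to show that $\gamma_f(a)\le\gamma$. If $\partial f(a)$ lies in a line with direction $e$, this is Proposition 5.1. Otherwise $\partial f(a)=[p,p']$ with $p'-p$ not parallel to $e$. Choose $\theta$ orthogonal to $p'-p$ with $\langle\theta,e\rangle\ne0$. Then $h'(a;\cdot)$ is linear near $\theta$. By Lemma 2.1, $f'(a;\cdot)$ has both $p$ and $p'$ as gradients at points arbitrarily near $\theta$. The difference of these directional derivatives is $\gamma$-Lipschitz, so $\|p'-p\|\le2\gamma$. The linear function with gradient $(p+p')/2$ then shows that $\gamma_f(a)\le\gamma$. ∎

We finish by showing that $\gamma_f$ can be positive on a whole hypersurface, and that the dimension of $\Sigma$ cannot be lowered.

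***Proposition 5.2*** (a) *For $n\ge2$ there is an approximate convex function $f$ on $\mathbb R^n$ with $\gamma_f\ge1$ on a $C^1$ hypersurface.*

(b) *For $n\ge3$ there is a function $f$ on $\mathbb R^n$ that is both approximate convex and DC, and satisfies $\gamma_f\ge1/9$ on a set of positive $(n-2)$-dimensional Hausdorff measure.*

**Proof** Both functions have the form $f(s,t)=|t-\varphi(s)|$ with $\varphi$ of class $C^1$. Such a function is approximate convex, being the maximum of two $C^1$ functions.

Suppose that $g$ is convex and $f-g$ is $\gamma$-Lipschitz near $(s_0,\varphi(s_0))$, with $\gamma<1$. Put $u(s)=g(s,\varphi(s))$. Then $g(s,t)\ge u(s)+(1-\gamma)|t-\varphi(s)|$. Minimizing over $t$ in a small fixed interval around $\varphi(s_0)$, we see that the two functions

$$u(s)\pm(1-\gamma)\varphi(s)=\min_t\,[g(s,t)\pm(1-\gamma)t]\tag{5.1}$$

are convex near $s_0$.

(a) By (5.1), $\varphi$ is DC near $s_0$. So it suffices to let $\varphi$ be a function of the first coordinate whose derivative is continuous and nowhere differentiable.

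(b) It is enough to treat $n=3$, since one can add variables on which $f$ does not depend. Let $Z\subset[0,1]$ be a Cantor set of positive measure. In each bounded complementary interval choose an open interval $J_k$, with closure disjoint from $Z$ and with midpoint $m_k$. A sum of small disjoint bumps gives $w\in C^2(\mathbb R)$ with $|w''|\le1$, equal on $J_k$ to a constant $w_k\in\,]0,2^{-k}]$. The function

$$H(s_1,s_2)=s_1^2+\sqrt{s_2^2+w(s_1)^2}=\max_{\alpha^2+\beta^2\le1}\big[s_1^2+\alpha s_2+\beta w(s_1)\big]$$

is convex. On $R_k=J_k\times\,]-w_k,w_k[$ its Hessian is diagonal, with first entry $2$ and second entry greater than $1/(3w_k)$.

Choose $\chi_k\in C_c^\infty(R_k)$ with $0\le\chi_k\le1/(3w_k)$ and $\int\chi_k(m_k,s_2)\,ds_2\ge1/2$. Put $\varphi_k=\nu_k^{-2}\chi_k\sin(\nu_ks_2)$. As $\nu_k\to\infty$, its Hessian is $\operatorname{diag}(0,-\chi_k\sin(\nu_ks_2))+O(1/\nu_k)$. Since the mean of $|\sin|$ is $2/\pi$, a large $\nu_k$ ensures that $\nabla^2H\pm\nabla^2\varphi_k\ge0$ on $R_k$ and that

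$$|\varphi_k|+\|\nabla\varphi_k\|\le2^{-k},\qquad\int|\partial^2_{s_2}\varphi_k(m_k,s_2)|\,ds_2\ge\tfrac14.$$

Then $\varphi=\sum\varphi_k$ is $C^1$ and vanishes on $Z\times\mathbb R$. The supports are compact and disjoint, so the functions $H\pm\sum_{k\le K}\varphi_k$ are convex, and so are their limits $H\pm\varphi$. Hence $f=\max\{t+H-\varphi,\,-t+H+\varphi\}-H$ is DC.

Let $s_0\in Z\times\{0\}$, and let $g$, $\gamma$, $u$ be as in (5.1). Every neighborhood of $s_0$ contains infinitely many of the segments $\{m_k\}\times\,]-w_k,w_k[$. Along such a segment, (5.1) gives $u''\ge(1-\gamma)|\varphi''|$ in the sense of measures. On the other hand, $u(s)=(g-f)(s,\varphi(s))$ is $\gamma\sqrt{1+4^{-k}}$-Lipschitz there. Therefore

$$\tfrac14(1-\gamma)\le2\gamma\sqrt{1+4^{-k}}$$

for infinitely many $k$, and $\gamma\ge1/9$. Thus $\gamma_f\ge1/9$ on $Z\times\{0\}\times\{0\}$. ∎

In particular, Corollary 4.1 has no analogue for DC functions when $n\ge3$. In those dimensions we do not know a geometric formula like (1.3) that is valid at every point.

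## References

[1] P. Albano and P. Cannarsa, *Structural properties of singularities of semiconcave functions.* Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) **28**(1999), 719–740.

[2] M. Brückerhoff and N. Juillet, *Instability of martingale optimal transport in dimension $d\ge2$.* arXiv:2101.06964.

[3] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control.* Birkhäuser, Boston, 2004.

[4] F. H. Clarke, *Optimization and Nonsmooth Analysis.* Wiley, New York, 1983.

[5] A. Daniilidis and P. Georgiev, *Approximate convexity and submonotonicity.* J. Math. Anal. Appl. **291**(2004), 292–301.

[6] J. Duda and L. Zajíček, *Smallness of singular sets of semiconvex functions in separable Banach spaces.* J. Convex Anal. **20**(2013), 573–598.

[7] J. H. G. Fu, *Monge–Ampère functions I.* Indiana Univ. Math. J. **38**(1989), 745–771.

[8] E. Kopecká and J. Malý, *Remarks on delta-convex functions.* Comment. Math. Univ. Carolin. **31**(1990), 501–510.

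[9] M. Lassonde, *Upper semismooth functions and the subdifferential determination property.* arXiv:1703.03069.

[10] H. V. Ngai, D. T. Luc and M. Théra, *Approximate convex functions.* J. Nonlinear Convex Anal. **1**(2000), 155–176.

[11] Zs. Páles, *On approximately convex functions.* Proc. Amer. Math. Soc. **131**(2003), 243–252.

[12] D. Pavlica, *A d.c. $C^1$ function need not be difference of convex $C^1$ functions.* Comment. Math. Univ. Carolin. **46**(2005), 75–83.

[13] D. Pokorný and J. Rataj, *Normal cycles and curvature measures of sets with d.c. boundary.* Adv. Math. **248**(2013), 963–985.

[14] R. T. Rockafellar, *On the maximal monotonicity of subdifferential mappings.* Pacific J. Math. **33**(1970), 209–216.

[15] J. E. Spingarn, *Submonotone subdifferentials of Lipschitz functions.* Trans. Amer. Math. Soc. **264**(1981), 77–89.

[16] L. Thibault and D. Zagrodny, *Integration of subdifferentials of lower semicontinuous functions on Banach spaces.* J. Math. Anal. Appl. **189**(1995), 33–58.

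[17] ———, *Enlarged inclusion of subdifferentials.* Canad. Math. Bull. **48**(2005), 283–301.

[18] ———, *Subdifferential determination of essentially directionally smooth functions in Banach space.* SIAM J. Optim. **20**(2010), 2300–2326.

[19] L. Zajíček, *On the differentiation of convex functions in finite and infinite dimensional spaces.* Czechoslovak Math. J. **29**(1979), 340–348.

[20] ———, *A note on propagation of singularities of semiconcave functions of two variables.* arXiv:1002.2911.
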